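\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{On the Termination and Cycles of the Rounded Blurring Mean-Shift Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blurring mean-shift algorithm repeatedly replaces every data point
by a local average of the data. It converges in exact arithmetic, and
this has been taken to imply that it stops in finite precision. In this
paper we study the process in which each average is rounded to the
nearest representable point. We prove that it always stops, in every
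dimension and at every precision, if and only if the kernel is a scale
mixture of Gaussians. A kernel that is positive definite on $\R^p$
always stops in dimension $p$. A kernel with a finite first moment that
is not positive definite on $\R^p$ has cycles on every sufficiently fine
grid in dimension $p+1$, and in general $p+1$ cannot be replaced by $p$.
For every truncated kernel all even periods occur, and periods can be
exponential in the number of points. For the flat kernel, deciding
whether the process stops is PSPACE-complete.

{\bf keywords}
Mean-shift, Rounding, Termination, Positive definite function,
Hegselmann--Krause model.
\end{abstract}

\section{Introduction}
The mean-shift algorithm moves points to local averages of a data set.
It goes back to \citet{fukunaga}, was extended to general kernels by
\citet{cheng}, and is widely used for clustering and image segmentation
\citep{comaniciu}. In its blurring version the data themselves are moved.

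Let $x_1^{(0)},\ldots,x_N^{(0)}\in\R^p$ be data points with fixed weights
$w_j>0$, and let $f$ be a nonincreasing function of distance. The local
averages at time $t$ are
\begin{equation}\label{eq:mean}
m_i^{(t)}=\frac{\sum_{j} f(\|x_i^{(t)}-x_j^{(t)}\|)\,w_j\,x_j^{(t)}}
{\sum_{j} f(\|x_i^{(t)}-x_j^{(t)}\|)\,w_j}.
\end{equation}
The exact process sets $x_i^{(t+1)}=m_i^{(t)}$, and \citet{chen} proved
that it converges. A computer, however, can only store points of some
set $Q$, such as integer colour values or floating point vectors. If
$R(x)$ denotes a point of $Q$ nearest to $x$, the updating rule becomes
\begin{equation}\label{eq:round}
x_i^{(t+1)}=R\big(m_i^{(t)}\big),\qquad x_i^{(0)}\in Q .
\end{equation}
We call (\ref{eq:round}) the rounded process and ask for which $f$ it
must stop. In Section 2 we show that convergence of the exact process
does not settle this. With the flat kernel, 31 integers can oscillate
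forever.

In Section 3 we prove that the rounded process stops whenever $f$ is
positive definite, whatever the set $Q$ and the rule for ties. In
Section 4 we prove two converses. The first shows that the kernels which
stop in all dimensions are exactly the Gaussian scale mixtures. The
second determines, to within one, the first dimension in which a rapidly
decaying kernel has cycles on fine grids.

In Section 5 we turn to truncated kernels, which are needed if the exact
process is to end with more than one cluster
\citep[Corollary 1]{chen}. We show that rounding lets each of them
simulate an arbitrary Boolean majority network. Section 6 discusses the
scope of the results.

\section{Related Work and Conditions}

\subsection{Finite precision in earlier convergence results}

Theorem 4 of \citet{cheng} asserts termination when data points cannot
come arbitrarily close to each other, an assumption motivated by digital
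computers. \citet[Section 2.1]{chen} pointed out that its proof neither
excludes points that keep exchanging positions nor accounts for
influences too small to cause a move. He proved convergence of the exact
process instead, and inferred termination up to floating point
precision. Later results are also exact. \citet{yamasaki} give
convergence rates for many kernels. For the flat kernel the process is
the Hegselmann--Krause model, which stops after polynomially many steps
in every dimension \citep{bhatta,martinsson}.

These results do not cover a process in which the rounded values are
used in the next iteration. The following example shows that the
difference matters.

\begin{example}\label{ex:flat}
Let $Q=\Z$, and let $f(r)=1$ for $r\le 11$ and $f(r)=0$ otherwise.
Consider the following 31 points of unit weight.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
number of points & 12 & 2 & 3 & 2 & 12\\\hline
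position & 0 & 2 & 13 & 22 & 25\\\hline
average & $4/14$ & $43/17$ & $87/7$ & $383/17$ & $344/14$\\\hline
new position & 0 & 3 & 12 & 23 & 25\\\hline
\end{tabular}
\end{center}
The new data set is the image of the old one under $x\mapsto 25-x$, so
the next update restores the old one. No ties occur. The cycle therefore
persists if $f$ is replaced on $[0,11]$ by a strictly decreasing function
close enough to $1$.

A finer grid does not help. Suppose that the radius is $\rho\ge10$ grid
units, and put $b=\lfloor\rho\rfloor-1$. Place $6b,10,15,10,6b$ points at
$0,\,2,\,b+3,\,2b+2,\,2b+5$. The averages are
\[
\tfrac{20}{6b+10},\quad \tfrac52+\tfrac5{12b+50},\quad b+\tfrac{17}7,\quad
2b+\tfrac52+\tfrac5{12b+50},\quad 2b+5-\tfrac{30}{6b+10},
\]
and they again round to the mirror image of the data.
\end{example}

\subsection{Rounded averages on networks}

If the numbers $f(\|x_i-x_j\|)$ in (\ref{eq:mean}) were frozen, each
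coordinate of the process on a grid would be a symmetric threshold
network. Such networks have period one or two \citep{goles}. The use of
positive definiteness to exclude period two is also classical
\citep{goles2}, and it reappears in threshold dynamics \citep{esedoglu}.
Section 3 carries this idea over to coefficients that depend on the
moving data. Section 5 shows that the bound on the period does not carry
over.

Work on quantized consensus designs the rounding so that agreement is
reached, for example by randomized exchanges \citep{kashyap} or by
rounding down \citep{nedic}. The integer Hegselmann--Krause model of
\citet{fortunato} replaces the average by a random choice. We know of no
earlier analysis of (\ref{eq:round}).

\subsection{The influence function $f$ and the rounding map $R$}

\begin{definition}
An influence function, or kernel, is a nonincreasing function
$f:[0,\infty)\to[0,1]$ with $f(0)=1$. It is
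\begin{enumerate}
\item \emph{positive definite on $\R^p$} if the matrix
$(f(\|u_i-u_j\|))_{i,j}$ is positive semidefinite for all
$u_1,\ldots,u_n\in\R^p$;
\item a \emph{Gaussian mixture} if
$f(r)=\int e^{-\lambda r^2}\mu(d\lambda)$ for all $r>0$, where $\mu$ is a
probability measure on $[0,\infty]$;
\item \emph{truncated} if $f(r)>0$ for some $r>0$ and $f(r)=0$ for some
larger $r$.
\end{enumerate}
\end{definition}

Influence functions include the PDD functions of \citet{chen} and the
flat kernel. We assume no continuity. An atom of $\mu$ at $\infty$
corresponds to a jump of $f$ at zero.

The set $Q$ is either a finite subset of $\R^p$ or a grid $h\Z^p$. Ties
may be broken by any fixed rule, so that $R$ is a function. On a grid,
the process stays in the smallest coordinate box containing the data. In
both cases it has finitely many possible states and is eventually
periodic. We say that it \emph{terminates} if the period is one, and that
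it \emph{cycles} otherwise.

None of the cycles constructed below involves a tie. They therefore occur
for every tie rule and survive small changes of the weights. In
particular the weights can be made rational, then integer, and then be
replaced by repeated points of unit weight.

\section{Termination}

\begin{theorem}\label{thm:stop}
If the influence function $f$ is positive definite on $\R^p$, then the
rounded process in $\R^p$ terminates for every $Q$, all data and all
weights.
\end{theorem}

The proof has three steps.
\begin{itemize}
\item The decrease of an energy is written as a sum of three terms
(Lemma \ref{lem:energy}). Each is nonnegative, so each vanishes on a
periodic orbit.
\item Vanishing of the third term makes all influences constant in time
(Lemma \ref{lem:const}).
\item Vanishing of the second term then makes the averages constant.
\end{itemize}

The energy is the one used for the exact process
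\citep{cheng,yamasaki}:
\[
E(x)=\frac12\sum_{i,j}w_iw_j\int_0^{\|x_i-x_j\|}2uf(u)\,du .
\]
For $r,r'\ge0$ let
\[
B(r,r')=\int_r^{r'}2u\,\{f(r)-f(u)\}\,du ,
\]
which is nonnegative because $f$ is nonincreasing.

\begin{lemma}\label{lem:energy}
Let $y_i=x_i+\delta_i$, $r_{ij}=\|x_i-x_j\|$ and $r'_{ij}=\|y_i-y_j\|$.
Put $a_{ij}=w_iw_jf(r_{ij})$, $d_i=\sum_ja_{ij}$ and
$m_i=\sum_ja_{ij}x_j/d_i$. Then
\begin{align}
E(x)-E(y)={}&\sum_i d_i\big(\|x_i-m_i\|^2-\|y_i-m_i\|^2\big)\nonumber\\
&+\sum_{i,j}a_{ij}\langle\delta_i,\delta_j\rangle
+\frac12\sum_{i,j}w_iw_jB(r_{ij},r'_{ij}).\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
We have $\int_r^{r'}2uf(u)\,du=f(r)(r'^2-r^2)-B(r,r')$. Since $(a_{ij})$
is symmetric,
\[
\frac12\sum_{i,j}a_{ij}\big((r'_{ij})^2-r_{ij}^2\big)
=\sum_i d_i\big(2\langle x_i-m_i,\delta_i\rangle+\|\delta_i\|^2\big)
-\sum_{i,j}a_{ij}\langle\delta_i,\delta_j\rangle .
\]
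The factor multiplying $d_i$ equals $\|y_i-m_i\|^2-\|x_i-m_i\|^2$.
\end{proof}

\begin{lemma}\label{lem:const}
If $(r_t)$ is periodic and $B(r_t,r_{t+1})=0$ for all $t$, then $f(r_t)$
is constant.
\end{lemma}
\begin{proof}
By monotonicity, $B(r,r')=0$ implies $f(u)=f(r)$ for all $u$ strictly
between $r$ and $r'$. Suppose that $f(r_{t+1})<f(r_t)$, and put
$\rho=r_{t+1}$. Then $\rho>r_t$ and $f(\rho-)=f(r_t)>f(\rho)$. By
periodicity there is $s$ with $r_s\ge\rho>r_{s+1}$, which gives
$f(\rho-)=f(r_s)\le f(\rho)$, a contradiction. Thus $f(r_t)$ is
nondecreasing and periodic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
Apply (\ref{eq:energy}) to consecutive states of a periodic orbit. The
first term is nonnegative because $x_i\in Q$ and $y_i$ is a point of $Q$
nearest to $m_i$. The second is nonnegative by positive definiteness, and
the third because $B\ge0$. Their total over a period is zero, so all three
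vanish at every step.

By Lemma \ref{lem:const}, the matrix $(a_{ij})$ is constant along the
orbit. It is positive semidefinite, so vanishing of the second term gives
$\sum_ja_{ij}\delta_j=0$ for every $i$. Hence $m_i^{(t+1)}=m_i^{(t)}$, and
$x_i^{(t+2)}=x_i^{(t+1)}$.
\end{proof}

The same identity shows that a different rounding rule is safe for every
kernel.

\begin{corollary}\label{cor:safe}
Let $f$ be any influence function, and take data in $h\Z^p$ with unit
weights and diameter $r_M$. Suppose that $x_i^{(t+1)}=x_i^{(t)}+\delta_i$,
where $\delta_i$ is obtained by rounding each coordinate of the shift
$m_i^{(t)}-x_i^{(t)}$ toward zero to a multiple of $h$. Then the process
terminates after at most $\frac{N^2}{2h^2}\int_0^{r_M}uf(u)\,du$ steps.
\end{corollary}
\begin{proof}
Now $\langle m_i-x_i,\delta_i\rangle\ge\|\delta_i\|^2$, so the first term
of (\ref{eq:energy}) is at least $\sum_id_i\|\delta_i\|^2$. Therefore
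\[
E(x)-E(y)\ge\frac12\sum_{i,j}a_{ij}\|\delta_i+\delta_j\|^2
\ge2\sum_i\|\delta_i\|^2 .
\]
This is at least $2h^2$ whenever a point moves. The energy is
nonnegative and is initially at most $N^2\int_0^{r_M}uf(u)\,du$.
\end{proof}

\section{Cycles}

A negative eigenvalue of $(a_{ij})$ does not by itself produce a cycle.
The points that exhibit it attract each other, and on a fine grid they
would normally merge. We prevent this in two ways. The first spreads the
attraction over many coordinates. The second works in a fixed dimension
and surrounds the points by a background that rounding keeps at rest.

\subsection{Arbitrary dimension}

\begin{theorem}\label{thm:char}
The rounded process terminates for every $p$, every $Q$, all data and all
weights if and only if $f$ is a Gaussian mixture.

If $f$ is not a Gaussian mixture, there are $N$ and $c>0$ with the
following property. For every sufficiently small $h$ there are $p$ and
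$N$ points of unit weight in $h\Z^p$ whose orbit has period two, and each
point moves by at least $c$ at every step.
\end{theorem}

Write $\phi(s)=f(\sqrt s)$. For $g\in\{0,1\}^n$ and
$S\subset\{1,\ldots,n\}$, let $|g|=\sum_kg_k$ and
$g_S=\sum_{k\in S}g_k \bmod 2$. The next lemma is a form of the theorem of
\citet{schoenberg} on cubes. We prove it by the known exchangeability
method; see \citet{ressel}.

\begin{lemma}\label{lem:walsh}
If $f$ is not a Gaussian mixture, there are $a>0$, $n$ and $S$ such that
$\phi$ is continuous at $a,2a,\ldots$ and
\[
\Gamma(S):=\sum_{g\in\{0,1\}^n}\phi(a|g|)(-1)^{g_S}<0 .
\]
\end{lemma}
\begin{proof}
The continuity condition holds for all but countably many $a$. Suppose
that $\Gamma\ge0$ for all such $a$ and all $n$. Fourier inversion gives
\[
\phi(a|g|)=2^{-n}\sum_S\Gamma(S)(-1)^{g_S}.
\]
Taking $g=0$ shows that $2^{-n}\Gamma$ is the law of a random set $S$. Let
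$\sigma_k=-1$ if $k\in S$ and $\sigma_k=1$ otherwise. A product of $j$
distinct $\sigma_k$ has expectation $\phi(aj)$. So the $j$th moment of
$n^{-1}\sum_k\sigma_k$ is $\phi(aj)+O(j^2/n)$.

A subsequential limit in law as $n\to\infty$ is a variable $Y\in[-1,1]$
with moments $\phi(aj)$. Let $\mu_a$ be the law of
$-a^{-1}\log|Y|\in[0,\infty]$. The nonincreasing function
$\psi_a(s)=\int e^{-\lambda s}\mu_a(d\lambda)$ agrees with $\phi$ at
$2a,4a,\ldots$.

Let $a\to0$ along a sequence for which $\mu_a$ converges weakly on
$[0,\infty]$ to some $\mu$, and put
$\psi(s)=\int e^{-\lambda s}\mu(d\lambda)$. If $0<s_1<s<s_2$, then
$\psi_a(s_2)\le\phi(s)\le\psi_a(s_1)$ for small $a$. Hence
$\psi(s_2)\le\phi(s)\le\psi(s_1)$. As $\psi$ is continuous on
$(0,\infty)$, it equals $\phi$ there, and $f$ is a Gaussian mixture.
\end{proof}

For data in $\{0,h\}^p$ and $Q=h\Z^p$, the rule (\ref{eq:round}) is a
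majority vote in each coordinate. In the vote at $x_i$, the point $x_j$
has weight $w_jf(\|x_i-x_j\|)$.

\begin{lemma}\label{lem:clock}
Let $a,n,S$ be as in Lemma \ref{lem:walsh}. There is $\epsilon>0$ such
that the following holds for all small $h$, with $q=\lfloor a/h^2\rfloor$
and any integer $0\le b\le\epsilon/h^2$. Give equal weights to the $2^n$
points
\[
x_g=h\,(\underbrace{g_1,\ldots,g_1}_{q},\ldots,
\underbrace{g_n,\ldots,g_n}_{q},\underbrace{g_S,\ldots,g_S}_{b}).
\]
At every step each point keeps its first $nq$ coordinates and reverses
its last $b$, by strict majorities.
\end{lemma}
\begin{proof}
Each coordinate of $x_g$ is $hg_T$, with $T=\{k\}$ or $T=S$. The vote for
keeping it, minus the vote for reversing it, is proportional to
\[
\sum_{e\in\{0,1\}^n}\phi\big(h^2q|e|+h^2b\,e_S\big)(-1)^{e_T}.
\]
The argument of $\phi$ is zero for $e=0$, and is otherwise within
$nh^2+\epsilon$ of $a|e|$. The sum is thus arbitrarily close to
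$\Gamma(T)$ when $h$ and $\epsilon$ are small. We have $\Gamma(S)<0$, while
\[
\Gamma(\{k\})=\sum_{e:\,e_k=0}\{\phi(a|e|)-\phi(a|e|+a)\}>0 .
\]
Indeed, equality would give $\phi(0)=\cdots=\phi(na)$ and hence
$\Gamma(S)\ge0$. After one step the data are reflected in the last $b$
coordinates, so the same votes recur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Gaussians, constants and the indicator of $\{0\}$ are positive definite on
every $\R^p$. So are their mixtures, and Theorem \ref{thm:stop} applies.
For any other $f$, use Lemma \ref{lem:clock} with
$b=\lfloor\epsilon/h^2\rfloor$. Then $N=2^n$, and for small $h$ each move
has length $h\sqrt b\ge\sqrt{\epsilon/2}$.
\end{proof}

\subsection{Fixed dimension}

In Theorem \ref{thm:char} the dimension grows as the grid is refined. For
kernels with a finite first moment this is unnecessary.

\begin{theorem}\label{thm:fixed}
Let $p\ge1$. Suppose that $\int_0^\infty r^pf(r)\,dr<\infty$ and that $f$
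is not positive definite on $\R^p$. Then for every sufficiently small $h$
the rounded process on $h\Z^{p+1}$ has an orbit of period two.
\end{theorem}

We first select the points that will oscillate, and then construct the
background.

\begin{lemma}\label{lem:witness}
If $f$ is not positive definite on $\R^p$, there are distinct
$u_1,\ldots,u_n\in\R^p$ and real $c_1,\ldots,c_n$ such that $f$ is
continuous at $\|u_i-u_j\|$ for $i\ne j$, and
\[
c_i\sum_jc_jf(\|u_i-u_j\|)<0\qquad\text{for every } i .
\]
\end{lemma}
\begin{proof}
It suffices to find points satisfying the continuity condition whose
matrix has a negative eigenvalue. We then take $c$ to be a corresponding
eigenvector and discard the points with $c_i=0$. Such points exist by
assumption if $f$ is continuous on $(0,\infty)$.

Otherwise $J=f(r-)-f(r+)>0$ for some $r>0$. On a line, take $k$ points in
$(0,\epsilon)$ with coefficient $1$, take $k$ points in $(-\epsilon,0)$
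with coefficient $-1$, and take the point $r$ with coefficient $-kJ$.
Choose them so that their distances avoid the countably many jumps of
$f$. As $\epsilon\to0$ the quadratic form tends to
$2k\{1-f(0+)\}-k^2J^2$, which is negative for large $k$.
\end{proof}

An infinite uniform lattice is at rest by symmetry, but a finite piece of
it is pulled inward at its edge. The next lemma removes the edge effect by
thinning the lattice gradually, in such a way that every remaining point
is almost a centre of symmetry.

\begin{lemma}\label{lem:carpet}
Let $\Lambda$ be a lattice with an orthogonal basis such that
$\sum_{v\in\Lambda}\|v\|f(\|v\|)<\infty$, and let $\epsilon>0$. There are
$D_0>0$ and finitely supported functions $\omega_L:\Lambda\to[0,1]$, equal
to $1$ for $\|v\|\le L$, with the following property. For all large $L$
and every $u$ with $\omega_L(u)>0$, the sums
\[
D(u)=\sum_v\omega_L(v)f(\|v-u\|),\qquad
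V(u)=\sum_v\omega_L(v)f(\|v-u\|)(v-u)
\]
satisfy $D(u)\ge D_0$ and $\|V(u)\|\le\epsilon D(u)$.
\end{lemma}
\begin{proof}
Put $\Lambda_0=\Lambda$. Obtain $\Lambda_{k+1}$ from $\Lambda_k$ by
doubling a shortest basis vector, whose length we call $\ell_k$. Then
$2\Lambda_k\subset\Lambda_{k+1}$, the number $\ell_k$ is the least nonzero
norm in $\Lambda_k$, and $\ell_k\to\infty$. Let $K$ be the first index with
\[
\sum_{v\in\Lambda_K}\|v\|f(\|v\|)\le\epsilon/2 .
\]
Then $f(\ell_k)>0$ for $k<K$. The \emph{level} of $v$ is
$\nu(v)=\max\{k\le K:v\in\Lambda_k\}$. For $0\le\theta\le K+1$ put
\[
\omega^\theta(v)=\min\{1,(\nu(v)+2-\theta)_+\}.
\]
This is identically $1$ for $\theta\le1$, and it is the indicator of
$\Lambda_K$ for $\theta=K+1$. With $\theta(v)=\min\{\|v\|/L,K+1\}$, define
\[
\omega_L(v)=\omega^{\theta(v)}(v)\quad\text{if }\|v\|\le(K+2)L,
\qquad \omega_L(v)=0\quad\text{otherwise}.
\]
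By dominated convergence,
\[
\gamma_L:=\sum_{v\in\Lambda}\|v\|f(\|v\|)\min\{1,\|v\|/L\}\to0
\qquad(L\to\infty).
\]
Fix $u$ with $\omega_L(u)>0$, and let $\theta=\theta(u)$.

Suppose first that $\|u\|\le(K+1)L$. The cutoff affects only points at
distance more than $L$ from $u$, so
\begin{equation}\label{eq:slow}
|\omega_L(v)-\omega^\theta(v)|\le\min\{1,\|v-u\|/L\}
\qquad\text{for all }v .
\end{equation}
Let $j$ be the lowest level on which $\omega^\theta$ is positive. Then
$u\in\Lambda_j$, and $\omega^\theta=1$ on all higher levels. The
reflection $v\mapsto2u-v$ preserves $\Lambda_j$ and $\Lambda_{j+1}$, hence
also $\omega^\theta$. Replacing $\omega_L$ by $\omega^\theta$ in $V(u)$
therefore gives zero, and (\ref{eq:slow}) yields $\|V(u)\|\le\gamma_L$.

If $\omega_L(u)=1$, then $D(u)\ge1$. Otherwise $u$ has level $j<K$, and
some $v\in\Lambda_{j+1}$ lies at distance $\ell_j$ from $u$. By
(\ref{eq:slow}), $\omega_L(v)\ge1/2$ for large $L$, so
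$D(u)\ge f(\ell_j)/2$. Let $D_0$ be the least of $1$ and the numbers
$f(\ell_j)/2$ with $j<K$.

Suppose next that $\|u\|>(K+1)L$. Then $u\in\Lambda_K$ and
$\omega_L(u)=1$, so $D(u)\ge1$. Moreover
$\omega_L(v)\le 1_{\Lambda_K}(v)+\min\{1,\|v-u\|/L\}$, which gives
$\|V(u)\|\le\epsilon/2+\gamma_L$.

In both cases the claim holds once $\gamma_L\le\epsilon D_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $e_1,\ldots,e_{p+1}$ be the standard basis. Identify $\R^p$
isometrically with the hyperplane $H$ on which the first two coordinates
agree, and put
\[
\Lambda=H\cap h\Z^{p+1},\qquad
\Lambda'=\Lambda+\tfrac h2(e_1+e_2),\qquad
\zeta=\tfrac h2(e_1-e_2).
\]
The lattice $\Lambda$ has the orthogonal basis
$h(e_1+e_2),he_3,\ldots,he_{p+1}$. For $u\in\Lambda'$, the points
$u\pm\zeta$ are grid points and are mirror images in $H$.

\emph{The data.} Take $u_i,c_i$ from Lemma \ref{lem:witness}, and move
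each $u_i$ to a nearest point of $\Lambda'$. Let $\sigma_i$ be the sign of
$c_i$, and put $x_i=u_i+\sigma_i\zeta$ and $f_{ij}=f(\|x_i-x_j\|)$. For
small $h$ the $u_i$ are still distinct, and
\begin{equation}\label{eq:sign}
\sigma_i\sum_jc_jf_{ij}<0\qquad\text{for every }i .
\end{equation}
Also $f(h)>0$ for small $h$, since the indicator of $\{0\}$ is positive
definite. Fix such an $h$.

The moment condition and monotonicity make $\|v\|f(\|v\|)$ bounded on $H$
and summable over $\Lambda$ and $\Lambda'$. Apply Lemma \ref{lem:carpet}
with $\epsilon=h/4$. The data consist of the points $x_i$ with weights
$|c_i|/L$, and of the points $v$ in the support of $\omega_L$ with weights
$\omega(v)$. Here $\omega$ is a small correction of $\omega_L$, chosen
below.

For $v\in\Lambda'$ let $G(v)=f\big(\sqrt{\|v\|^2+h^2/2}\,\big)\,v$. If
$D_i$ is the denominator of (\ref{eq:mean}) at $x_i$, then
\begin{equation}\label{eq:active}
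m_i=u_i+\frac{V_i}{D_i}+\frac{\sum_jc_jf_{ij}}{LD_i}\,\zeta,
\end{equation}
where
\[
V_i=\sum_{v\in\Lambda}\omega(v)G(v-u_i)
+\frac1L\sum_j|c_j|f_{ij}(u_j-u_i)\in H .
\]
The function $G$ is odd and summable, and $\Lambda'=-\Lambda'$. With
$\omega=\omega_L$ we would therefore have $V_i\to0$ as $L\to\infty$.

\emph{The correction.} The first coordinate $G_1$ of $G$ is not
identically zero, because $f(h)>0$. Its translates $v\mapsto G_1(v-u_i)$
are linearly independent on $\Lambda$. Indeed, a linear relation would
give a nonzero trigonometric polynomial vanishing on the nonempty open set
where the Fourier series of $G_1$ is nonzero. Hence there are sites
$v_1,\ldots,v_n\in\Lambda$, independent of $L$, for which the matrix
$(G_1(v_l-u_i))_{i,l}$ is invertible.

Change $\omega_L$ at these sites so that the first coordinate of every
$V_i$ is exactly zero. The second coordinate is then zero as well. The
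changes tend to zero as $L\to\infty$. For large $L$ the weights thus stay
positive, and still $V_i\to0$.

\emph{One update.} At a background point, the correction and the points
$x_i$ change the sums $V(u)$ and $D(u)$ by amounts that tend to zero
uniformly in $u$. Since $D(u)\ge D_0$, the shift has norm less than $h/2$
for large $L$. The background does not move.

Each $x_i$ is at distance $h$ from a point of $\Lambda$, so
$D_i\ge f(h)/2$ and $\|V_i\|/D_i<h/2$ for large $L$. Thus the coordinates
of $x_i$ beyond the second do not change. The first two coordinates of
$u_i$ are odd multiples of $h/2$. By (\ref{eq:sign}), the coefficient of
$\zeta$ in (\ref{eq:active}) has sign $-\sigma_i$, and its absolute value
is at most $1$. Therefore $R(m_i)=u_i-\sigma_i\zeta$, without a tie.

The update has reflected the whole data set in $H$. This reflection is a
symmetry of the grid, so the next update reflects it back.
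\end{proof}

\begin{corollary}
The flat kernel, the truncated Gaussian kernel and the kernels
$(1-r^2)_+^k$, $k=1,2,\ldots$, have cycles on every sufficiently fine grid
in the plane. For an integer $k\ge1$, the kernel $(1-r)_+^k$ always
terminates in dimensions $p\le2k-1$, and it has cycles on every
sufficiently fine grid in dimensions $p\ge2k+1$.
\end{corollary}
\begin{proof}
The first two kernels have a jump at a positive distance, so they are not
positive definite on $\R$, by the proof of Lemma \ref{lem:witness}. Nor is
$(1-r^2)_+^k$. Its Fourier transform is a multiple of
$J_{k+1/2}(\xi)/\xi^{k+1/2}$, which changes sign. Finally, $(1-r)_+^k$ is
positive definite on $\R^p$ if and only if $k\ge(p+1)/2$
\citep{askey,golubov}. Apply Theorems \ref{thm:stop} and \ref{thm:fixed},
adding zero coordinates where needed.
\end{proof}

\subsection{The remaining dimension}

Theorems \ref{thm:stop} and \ref{thm:fixed} leave open the first dimension
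in which $f$ fails to be positive definite. Both outcomes occur there. The
flat kernel cycles on the line by Example \ref{ex:flat}. The next example
shows that $p+1$ cannot be replaced by $p$ in Theorem \ref{thm:fixed}.

\begin{example}
Let $\kappa(r)=(1-r)_+$ and $f(r)=\kappa(r)(1+r/3)$. The kernel $\kappa$
is positive definite on $\R$. The kernel $f$ is not, since
$\int_0^1f(r)\cos(2\pi r)\,dr=-1/(6\pi^2)$. We show that its rounded
process on the line nevertheless always terminates.

The function $x\mapsto f(|x|)$ is log-concave. For $a<b$ and $x_k<x_j$
this gives
\[
f(|x_j-b|)f(|x_k-a|)\ge f(|x_k-b|)f(|x_j-a|).
\]
Multiplying by $w_jw_k(x_j-x_k)$ and summing shows that the averages are
ordered as the data are. The map $R$ is nondecreasing, so the update
preserves order. In Lemma \ref{lem:energy} we thus have
$|r'_{ij}-r_{ij}|=|\delta_i-\delta_j|$.

We next show that
\begin{equation}\label{eq:slack}
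B(r,r')\ge\tfrac29\,r(1-r)_+(r-r')^2
=\tfrac23\{f(r)-\kappa(r)\}(r-r')^2 .
\end{equation}
We may assume $r<1$, and we use $f'\le-2/3$ on $(0,1)$. If $r'\le r$, then
\[
B(r,r')\ge\tfrac23\int_{r'}^r2u(r-u)\,du\ge\tfrac29\,r(r-r')^2 .
\]
If $r'>r$, we integrate the following inequality, valid for $u>r$:
\[
u\{f(r)-f(u)\}\ge\tfrac23\,u\min\{u-r,1-r\}\ge\tfrac23\,r(1-r)(u-r).
\]

Since $\delta_i\delta_j\ge-(\delta_i-\delta_j)^2/4$, inequality
(\ref{eq:slack}) gives
\[
f(r_{ij})\delta_i\delta_j+\tfrac12B(r_{ij},r'_{ij})\ge
\kappa(r_{ij})\delta_i\delta_j+\tfrac18B(r_{ij},r'_{ij}).
\]
On a periodic orbit, (\ref{eq:energy}) now forces
$B(r_{ij},r'_{ij})=0$ for all $i,j$, and also
$\sum_{i,j}w_iw_j\kappa(r_{ij})\delta_i\delta_j=0$. By (\ref{eq:slack}),
$\delta_i=\delta_j$ when $0<r_{ij}<1$, and the same is clear when
$r_{ij}=0$. Every term of the last sum is therefore nonnegative. Its
diagonal terms give $\delta_i=0$ for all $i$.
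\end{example}

\section{Periods and Complexity}

A \emph{literal} is a Boolean variable or its negation. A \emph{majority
network} on $k$ bits is a map $\Psi:\{0,1\}^k\to\{0,1\}^k$ in which each
new bit is the majority of three literals, with repetitions allowed. By
negating the inputs, each new literal is then also the majority of three
old literals.

Such a network can copy a bit and hold a constant, so it can compute AND
and OR. By storing every layer of a circuit, it can iterate any map given
by a layered circuit of depth $d$, using $d$ steps per iteration. Our
representation of a bit by its two literals is the usual dual-rail
encoding, which \citet{chistikov} use for majority dynamics on directed
graphs. In our setting the kernel is symmetric, and the direction has to
come from the motion of the points.

\subsection{Long periods}

\begin{theorem}\label{thm:sim}
Let $f$ be truncated. There is $c>0$ such that the following holds whenever
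$1\le k\le c/h^2$. For every majority network $\Psi$ on $k$ bits and every
initial state $z$, there are $N=O(k)$ weighted points in $h\Z^p$, with
$p=O(k/h^2)$, such that
\begin{enumerate}
\item the position of one point at time $t$ is a one-to-one function of
$(\Psi^t(z),\,t\bmod2)$;
\item every other point has period one or two.
\end{enumerate}
Consequently every even period occurs, and periods of size
$2^{\Omega(N)}$ occur. The constants depend only on $f$.
\end{theorem}
\begin{proof}
A truncated kernel is not a Gaussian mixture, so Lemma \ref{lem:clock}
applies, and we keep its notation. Identify a point of $\{0,h\}^p$ with
its set of nonzero coordinates. Let $M$ be the largest integer with
$\phi(h^2M)>0$. Two points influence each other, or \emph{see} each other,
exactly when their Hamming distance is at most $M$. Both $M$ and $q$ are
of order $h^{-2}$. Choose $c$ so small that $h$ is small enough for Lemma
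\ref{lem:clock} and
\[
4k\le\epsilon/h^2,\qquad 3k<q,\qquad 6k<M .
\]

The coordinates consist of $n$ address blocks of size $q$, two copies
$I_0,I_1$ of the set of $2k$ literals, and some private blocks. Let $A_g$
be the union of the address blocks $l$ with $g_l=1$. A \emph{clock} with
faces $\xi_0,\xi_1\subset I_0\cup I_1$ and private block $P$ consists of
the $2^n$ vertices
\[
A_g\cup P\cup\xi_{g_S},\qquad g\in\{0,1\}^n,
\]
each of weight $W$. Up to reflections and constant coordinates, this is
the data set of Lemma \ref{lem:clock} with $b\le4k$. Left alone, its
\emph{base vertex} $g=0$ is at $P\cup\xi_e$ at time $t$, where
$e=t\bmod2$. We use the following clocks, with disjoint private blocks.
\begin{itemize}
\item There is a \emph{wire} for each literal $\ell$ and each of its three
inputs $\ell'$, making $6k$ wires. The face $\xi_e$ consists of $\ell'$ in
$I_e$ and $\ell$ in $I_{1-e}$, and $|P|=M-k$.
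\item There are $3k$ \emph{full} clocks, with $\xi_e=I_{1-e}$ and
$|P|=M-3k$.
\item There are three \emph{empty} clocks, with $\xi_e=\emptyset$ and
$|P|=M-k$.
\end{itemize}
Different clocks are at distance at least $2(M-3k)>M$ and do not interact.

Add one point of weight $1$, the \emph{probe}. We start it at the set of
$k$ literals true in $z$, taken in $I_0$. We claim that at time $t$ it is
the set of literals true in $\Psi^t(z)$, taken in $I_e$.

Assume this at time $t$. Every vertex other than a base vertex is at
distance at least $q+M-3k>M$ from the probe. The base vertices of the full
and empty clocks are at distance exactly $M$. The base vertex of a wire is
at distance $M$ if its input is true, and $M+2$ otherwise. The wires come
in complementary pairs, so $3k$ of them have a true input. The probe thus
sees $6k+3$ vertices, each with the same vote $W\phi(h^2M)$.

A coordinate $\ell\in I_{1-e}$ belongs to $3k+j$ of these vertices, where
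$j$ is the number of true inputs of $\ell$. This is a majority exactly
when $j\ge2$. Every other coordinate belongs to at most $3k$ of them. Take
$W$ so large that $W\phi(h^2M)>1$ and that the probe cannot overturn the
strict majorities within a clock. The clocks then run undisturbed, and the
claim holds at time $t+1$. This proves (i) and (ii).

For even $k$, the cyclic shift of $k$ bits with a single $1$ gives period
$k$. For long periods use the binary counter
\[
b_i\leftarrow b_i\oplus c_i,\qquad c_{i+1}\leftarrow b_i\wedge c_i
\qquad(1\le i\le m),\qquad c_1=1 .
\]
By induction, $b_i$ eventually has period $2^i$. A majority network on
$O(m)$ bits iterates this rule, and its period is at least $2^m$.
\end{proof}

\subsection{Deciding termination}

\begin{theorem}\label{thm:pspace}
The following problem is PSPACE-complete. Given $p$, an integer $M$ and a
list of points in $\Z^p$ with unit weights, decide whether the rounded
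process for the flat kernel of radius $\sqrt M$ terminates. Here halves
are rounded up.
\end{theorem}
\begin{proof}
The process stays in the box spanned by the data. We can simulate it in
polynomial space for as many steps as there are states, so the problem is
in PSPACE.

One step of a Turing machine with polynomial space is computed by a
layered circuit of polynomial size. We may assume that an accepting
configuration never changes and is marked by a designated bit. Turn the
circuit into a majority network, and initialize each layer with its value
on the initial configuration. The designated bit is then true at some even
time if and only if the machine accepts. Let $k\ge3$ be the number of
bits, and let $\ell^*\in I_0$ be the literal of the designated bit. We
construct data that terminate exactly when the probe comes to contain
$\ell^*$. All weights will be integers of size $O(k)$, so they can be
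replaced by repeated points.

\emph{The clocks.} Use the construction of Theorem \ref{thm:sim} with
$h=1$, $n=2$, $S=\{1,2\}$, $M=20k$ and $q=16k$. Each clock is a square in
which a vertex sees its two neighbours but not the opposite vertex. Give
weight $4$ to vertex $01$, weight $3$ to the other vertices, and weight
$2$ to the probe. Address coordinates are kept, and coordinates in which
the faces differ are reversed, by margins of at least $2$. The probe sees
only base vertices. It agrees with their address coordinates, and their
other margins are at least $4$. Its own vote is less than that of one base
vertex. So the simulation runs as before.

\emph{The switch.} Take new blocks with $|P_0|=3k+1$ and
$|P_1|=|P_2|=|P_3|=M-3k-1$. Put
\[
Z'=A_{10}\cup\{\ell^*\},\qquad Z=Z'\cup P_0,\qquad U=200k .
\]
The clocks and the probe have total weight $117k+41<U$. Add a
\emph{switch} of weight $U$ at $Z$. Add three \emph{anchors} at
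$Z'\cup P_1$, $Z'\cup P_2$ and $Z\cup P_3$, with weights $2U$, $2U$ and
$3U+1$. Every clock has $|P|+|\xi_e|\in\{M-k,M-k+2\}$, and counting
coordinates gives the following facts.
\begin{itemize}
\item The anchors see $Z$ and $Z'$. They do not see each other, any clock
vertex, or the probe during the simulation.
\item No clock vertex sees $Z$. The clock vertices that see $Z'$ are
exactly the vertices $10$.
\item During the simulation the probe is at distance $M$ from $Z$ if it
contains $\ell^*$, and at distance $M+2$ otherwise.
\end{itemize}
An anchor outweighs all points other than anchors, so it never moves.
While the probe does not contain $\ell^*$, the switch keeps $P_0$ by
$4U+1$ votes to $4U$. It also rejects $P_1,P_2,P_3$, so it stays at $Z$.
If the probe never contains $\ell^*$, the clocks run forever.

Suppose that the probe first contains $\ell^*$ at time $t$. Its vote turns
the majority on $P_0$, so the switch moves to $Z'$. In the same step the
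probe moves to $Z$, since the switch outweighs everything else it sees.
From time $t+1$ on, a point at $Z$ or $Z'$ sees the switch and all three
anchors. In each coordinate, weight at least $5U$ out of at most $9U+1$
agrees with $Z'$. Such a point therefore goes to $Z'$ and stays there.

At time $t+1$ every vertex $10$ sees the switch and moves to $Z'$. In the
following step, the vertices $00$ and $11$ of each clock move to the
position of their heavier neighbour $01$, while that vertex reverses its
face. The two resulting groups have weights $6$ and $4$. They see each
other and nothing else, and they merge in one more step. The process has
terminated.
\end{proof}

\section{Discussion and Conclusion}

Monotonicity of the kernel is enough for the exact blurring process to
converge, but not for the rounded process to stop. Termination in all
dimensions characterizes the Gaussian mixtures. Apart from the indicator
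of $\{0\}$, under which nothing moves, these kernels are positive
everywhere, and their exact process ends in a single cluster. Thus every
nontrivial kernel that can keep clusters apart in exact arithmetic has
cycles under nearest rounding in some dimension. There are two simple
remedies. One can use a truncated kernel that is positive definite in the
dimension at hand, such as $(1-r)_+^{(p+1)/2}$. Or one can round the shift
toward zero, as in Corollary \ref{cor:safe}.

Our model evaluates each average exactly and rounds it once. For the flat
kernel and integer data, this is what integer arithmetic with a correctly
rounded division does. Theorem \ref{thm:stop} does not cover further errors
made in evaluating $f$ or the sums. The cycles are worst-case
constructions, and we make no claim about their frequency for random data.

We have not found a criterion that decides termination in the first
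dimension where positive definiteness fails. It also remains open whether
long periods occur in a fixed dimension, and whether odd periods greater
than one occur at all.

\end{document}
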